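\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\mH{\mathcal{H}}
\def\mA{\mathcal{A}}
\def\mB{\mathcal{B}_{2,\infty}}
\def\Bern{\mathfrak{B}}
\def\e{\mathsf{e}}

\title{Inverse Approximation without Antipodal Separation for\\ Linearized ReLU$^k$ Networks on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smoothness forced by an unconstrained approximation rate for linearized shallow ReLU$^k$ networks on $\SS^d$ whose nested hidden parameters need not be antipodally separated. For a quasi-uniform sequence and $0<s<k+\frac12$, the rate $n^{-s/d}$ implies membership in $\mB^s(\SS^d)$ if and only if $s<k-\frac12$ or the sequence is antipodally separated apart from exact antipodal pairs. Clusters of $m$ parameters lower the threshold to $k+\frac32-m$, and even exponential convergence need not force more. For ReLU networks with independent uniform parameters, the Bernstein constant of order $\gamma$ is almost surely $n^{b(\gamma)/d+o(1)}$, where $b(\gamma)=\max\{\frac{7d-1}{5d-1}\gamma,\,2\gamma-\frac12\}$. The rate $n^{-s/d}$ then forces Sobolev smoothness exactly $\min\{\frac{5d-1}{7d-1}s,\,\frac s2+\frac14,\,\frac32\}$. The first of these terms comes from almost collinear triples of parameters, and the second from the closest pair.
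\end{abstract}

\section{Introduction}

An inverse theorem reads the smoothness of a function from the speed at which it can be approximated. For polynomials and splines, such theorems follow from Bernstein inequalities \cite{DL}. The same route has been taken for spherical basis functions \cite{MNPW} and Sobolev kernels \cite{Wenzel}, with constants expressed through the smallest distance between two centers. We ask what remains of this theory for shallow networks when that distance is not controlled.

Let $d\geq2$, $k\in\NN_0$, and $\sigma_k(x)=\max\{0,x\}^k$, with $\sigma_0$ the Heaviside function. For a finite set $\Theta\subset\SS^d$ put
\[
 L^k(\Theta)=\operatorname{span}\{\sigma_k(\theta\cdot\circ):\theta\in\Theta\}\subset\mathcal L^2(\SS^d).
\]
We consider nested sequences $\Theta_n\subset\Theta_{n+1}$ with $\#\Theta_n=n$, and write $E_n(f)$ for the $\mathcal L^2$ distance from $f$ to $L^k(\Theta_n)$. The sequence is quasi-uniform if its fill distance and its separation distance are both comparable to $n^{-1/d}$. Because
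\begin{equation}\label{eq:identity}
 \sigma_k(\theta\cdot\eta)+(-1)^k\sigma_k(-\theta\cdot\eta)=(\theta\cdot\eta)^k,
\end{equation}
the parameters $\theta$ and $-\theta$ give the same neuron up to a sign and a polynomial. One therefore also uses the antipodal separation $\underline h_n=\min|\theta\pm\theta'|$, the minimum being over distinct $\theta,\theta'\in\Theta_n$ and both signs. A quasi-uniform sequence is antipodally quasi-uniform if $\underline h_n\gtrsim n^{-1/d}$.

Two results form our starting point. X.~Liu, Mao and Xu \cite[Theorem 1]{LMXb} proved that
\begin{equation}\label{eq:known}
 \|f\|_{\mH^\gamma}\lesssim\underline h_n^{-\gamma}\|f\|_{\mathcal L^2},\qquad f\in L^k(\Theta_n),\quad0<\gamma<k+\tfrac12.
\end{equation}
Versions on Euclidean domains and with Gaussian weights, again in terms of antipodal separation, are in \cite{LMXd,MSZ}. From \eqref{eq:known}, Y.~Liu, Mao, Siegel and Xu \cite[Theorem 2.1(3)]{LMSX} deduced that, for nested antipodally quasi-uniform sequences and $0<s<k+\frac12$,
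\begin{equation}\label{eq:inverse}
 E_n(f)\lesssim n^{-s/d}\quad\Longrightarrow\quad f\in\mB^s(\SS^d).
\end{equation}
They also showed that \eqref{eq:inverse} fails at $s=k+\frac12$ and beyond. In their notation, $s=\frac{d+2k+1}2-\alpha d$.

The direct theorem \cite{LMXa} and the coefficient-constrained inverse theorem \cite[Theorem 2.1(1)]{LMSX} need only quasi-uniformity. Moreover, the independent parameters of random feature methods \cite{RR} are nested, but have $\underline h_n=n^{-2/d+o(1)}$. This suggests two questions.
\begin{enumerate}
\item For which quasi-uniform sequences does \eqref{eq:inverse} hold?
\item When it fails, and in particular for random parameters, how much smoothness does the rate still force?
\end{enumerate}

For the first question we give a necessary and sufficient condition. Below $s=k-\frac12$, that is, for $\alpha>\frac12+\frac1d$, the antipodal hypothesis can be deleted. From $k-\frac12$ on it is necessary, except that exact antipodal pairs are harmless. The reason is that a nearly antipodal pair produces the derivative of a neuron with respect to its parameter, which is one order rougher than the neuron.

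More generally, each additional parameter in a cluster costs one derivative. This parallels the loss of smoothness of a spline at a multiple knot \cite[Chapter 5]{DL}, and the dependence on cluster size of the singular values of Fourier matrices with clustered nodes \cite{BDGY,KN}.

For the second question, \eqref{eq:known} gives the bound $n^{2\gamma/d+o(1)}$ for random parameters. We show that this is sharp for Heaviside networks but not for ReLU networks, and we find the true exponent. For $k=1$ it changes form at $\gamma=\frac{5d-1}{6d-2}$. Above this value it is attained by the closest pair. Below it, it is attained by three almost collinear parameters, which lie much farther apart than the closest pair. For $k=1$, the smoothness forced by the rate $n^{-s/d}$ is as follows.
\begin{center}
\begin{tabular}{ll}
antipodally quasi-uniform \cite{LMSX}: & $\min\{s,\frac32\}$\\[3pt]
quasi-uniform, worst case: & $\min\{s,\frac12\}$\\[3pt]
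independent and uniform, almost surely: & $\min\{\frac{5d-1}{7d-1}s,\ \frac s2+\frac14,\ \frac32\}$
\end{tabular}
\end{center}

Section~2 states the main theorem. Section~3 relates networks to atomic measures and collects local estimates for such measures. The proofs are in Section~4.

\section{Main Results}

Define the Bernstein constant and the approximation space by
\[
 \Bern_\gamma(\Theta)=\sup_{0\ne f\in L^k(\Theta)}\frac{\|f\|_{\mH^\gamma}}{\|f\|_{\mathcal L^2}},\qquad
 \mA^s=\Big\{f\in\mathcal L^2(\SS^d):\sup_n n^{s/d}E_n(f)<\infty\Big\}.
\]
The smoothness forced by the rate $n^{-s/d}$ is
\[
 S(s)=\sup\{\gamma\geq0:\mA^s\subset\mH^\gamma(\SS^d)\}.
\]
A neuron does not belong to $\mH^{k+1/2}$, so $S(s)\leq k+\frac12$. Elements of $\mA^s$ automatically satisfy the parity condition of \cite{LMSX}, and we omit it from the notation.

Let $Z_n=\Theta_n\cup(-\Theta_n)$, and let $\delta_n$ be the least distance between two distinct points of $Z_n$. Unlike $\underline h_n$, it ignores exact antipodal pairs. We call the sequence \emph{$m$-clustered} if, for some $c>0$ and all $n$, every ball of radius $cn^{-1/d}$ contains at most $m$ points of $Z_n$. Every quasi-uniform sequence is $2$-clustered. Put
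\[
 s_m=\big(k+\tfrac32-m\big)_+.
\]

\begin{theorem}\label{thm:main}
Let $d\geq2$, $k\in\NN_0$, and let $\{\Theta_n\}_{n=1}^\infty$ be nested.
\begin{enumerate}
\item\label{item1} If the sequence is $m$-clustered, then for $0<\gamma<k+\frac12$ with $\gamma\neq s_m$,
\begin{equation}\label{eq:bern}
 \Bern_\gamma(\Theta_n)\lesssim n^{\gamma/d}\big(n^{1/d}\delta_n\big)^{-(\gamma-s_m)_+},
\end{equation}
and \eqref{eq:inverse} holds for $0<s<s_m$.

Conversely, for each $m\geq2$ there is a nested $m$-clustered sequence with fill distance $\lesssim n^{-1/d}$, quasi-uniform if $m=2$, and a function $f$ with $E_n(f)\lesssim e^{-n}$ that lies in no $\mH^\gamma$ with $\gamma>s_m$.

\item\label{item2} If the sequence is quasi-uniform and $0<s<k+\frac12$, then \eqref{eq:inverse} holds if and only if
\[
 s<k-\tfrac12\qquad\text{or}\qquad\inf_n n^{1/d}\delta_n>0.
\]

\item\label{item3} Let the sequence be quasi-uniform, and put $\beta=\limsup_n\frac{\log(1/\delta_n)}{\log n^{1/d}}\in[1,\infty]$. For $s>s_2$,
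\[
 S(s)\geq\min\Big\{s_2+\frac{s-s_2}{\beta},\ k+\frac12\Big\}.
\]
Equality holds if $\beta\leq1+\frac d2$, or if some $L^k(\Theta_n)$ contains all homogeneous polynomials of degree $k$. Every $\beta\in[1,\infty]$ occurs with equality.

\item\label{item4} Let $\Theta_n=\{\theta_1,\dots,\theta_n\}$, with $\theta_1,\theta_2,\dots$ independent and uniform on $\SS^d$. The following hold almost surely, for all $0<\gamma<k+\frac12$ and all $s>0$. If $k=1$, then
\[
 \lim_{n\to\infty}\frac{\log\Bern_\gamma(\Theta_n)}{\log n^{1/d}}=\max\Big\{\frac{7d-1}{5d-1}\gamma,\ 2\gamma-\frac12\Big\},\qquad
 S(s)=\min\Big\{\frac{5d-1}{7d-1}s,\ \frac s2+\frac14,\ \frac32\Big\}.
\]
If $k=0$, the limit is $2\gamma$ and $S(s)=\min\{\frac s2,\frac12\}$. For every $k$ one has $S(s)<s$, so \eqref{eq:inverse} fails at every order.
\end{enumerate}
\end{theorem}

By item~\ref{item1}, Heaviside networks with quasi-uniform parameters can converge exponentially fast to a function with no positive Sobolev smoothness. The number $1+\frac d2$ in item~\ref{item3} appears because, by \eqref{eq:identity}, a nearly antipodal pair also produces a polynomial. The other neurons can cancel it only up to the saturation order of \cite{MX}.

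Item~\ref{item4} concerns all targets at once, and the extremal targets depend on the sample. We do not determine the exact random exponent for $k\geq2$.

\section{Preliminaries}

Throughout,
\[
 t=k+\tfrac12,\qquad r=t+\tfrac d2.
\]
We write $\|\cdot\|$ for the norm of $\mathcal L^2(\SS^d)$, $B(y,\rho)$ for an open ball in $\RR^{d+1}$, and $\e_y$ for the unit point mass at $y$. Distances are Euclidean. Implied constants may depend on $d$, $k$, the cluster size $m$, the smoothness indices and the constants in the hypotheses.

\subsection{Spherical harmonics and the measure of a network}

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, and $\mathcal P_\lambda=\sum_{j\leq\lambda}\Pi_j$. Put $\Delta_0=\mathcal P_1$ and $\Delta_q=\mathcal P_{2^q}-\mathcal P_{2^{q-1}}$ for $q\geq1$. Then
\[
 \|f\|_{\mH^\gamma}^2=\sum_j(1+j)^{2\gamma}\|\Pi_jf\|^2\simeq\sum_q4^{q\gamma}\|\Delta_qf\|^2,\qquad\|f\|_{\mB^s}\simeq\sup_q2^{qs}\|\Delta_qf\|.
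\]
For a measure $\mu$ let $T\mu=\int\sigma_k(\theta\cdot\circ)\,d\mu(\theta)$. One has $\Pi_jT\mu=\widehat{\sigma_k}(j)\Pi_j\mu$. Here $\widehat{\sigma_k}(j)=0$ if $j>k$ and $j-k$ is even, and $|\widehat{\sigma_k}(j)|\simeq(1+j)^{-r}$ otherwise; see \cite[Section 3.3]{LMSX}.

To $f=\sum_\theta a_\theta\sigma_k(\theta\cdot\circ)\in L^k(\Theta)$ we attach the measure
\[
 \nu_f=\frac12\sum_\theta a_\theta\big(\e_\theta-(-1)^k\e_{-\theta}\big),
\]
supported on $\Theta\cup(-\Theta)$. By \eqref{eq:identity}, $f=T\nu_f+\frac12\sum a_\theta(\theta\cdot\circ)^k$. The two terms have opposite parity, and $\nu_f$ contains only degrees $j$ with $j-k$ odd. Hence $\nu_f$ is determined linearly by $f$, and
\begin{equation}\label{eq:iso}
 \|\Delta_q\nu_f\|\lesssim2^{qr}\|\Delta_qf\|\quad(q\geq0),\qquad\|\Delta_qf\|\lesssim2^{-qr}\|\Delta_q\nu_f\|\quad(2^{q-1}>k).
\end{equation}

We use the following direct theorem.

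\begin{theorem}[{\cite{LMXa}; see \cite[Theorem 3.1]{LMSX}}]\label{thm:direct}
Let $\Theta$ have fill distance at most $h$. If $g\in\mH^r$ and $\Pi_jg=0$ whenever $\widehat{\sigma_k}(j)=0$, then $\operatorname{dist}(g,L^k(\Theta))\lesssim h^r\|g\|_{\mH^r}$.
\end{theorem}

The cited statement is for quasi-uniform sets. Applying it to a maximal $h$-separated subset of $\Theta$ gives the form above.

\subsection{Local norms of atomic measures}

Fix an integer $M>r+m$. For $\varphi\in C^\infty(\RR^{d+1})$ and a finitely supported measure $\mu$ on $\SS^d$, put
\[
 |\varphi|_\rho=\max_{0\leq j\leq M}\rho^j\|D^j\varphi\|_\infty,\qquad[\mu]_\rho=\sup\{|\mu(\varphi)|:|\varphi|_\rho\leq1\}.
\]
Fix $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)=1$. If $C$ has at most $m$ points, let
\[
 \chi_{C,\rho}=1-\prod_{y\in C}\big(1-\chi((\cdot-y)/\rho)\big).
\]
This function equals $1$ on $C$, is supported in the $\rho$-neighborhood of $C$, and satisfies $|\chi_{C,\rho}|_\rho\lesssim1$.

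\begin{lemma}\label{lem:local}
Let $f$ be a network.
\begin{enumerate}
\item[(a)] Let $\lambda\geq1$, and let $C_i\subset\SS^d$ be sets of at most $m$ points at mutual distance at least $1/\lambda$. If $\mu_i$ is supported on $C_i$, then
\[
 \Big\|\mathcal P_\lambda\sum_i\mu_i\Big\|^2\lesssim\lambda^d\sum_i[\mu_i]_{1/\lambda}^2.
\]
\item[(b)] Let $\rho_i\leq2$. Let $\varphi_i$ be supported in a ball of radius $\lesssim\rho_i$, with $|\varphi_i|_{\rho_i}\lesssim1$. If the supports have bounded overlap, then
\[
 \sum_i\rho_i^{2t}|\nu_f(\varphi_i)|^2\lesssim\|f\|^2.
\]
\item[(c)] If $\delta\leq1$ and $y$ is the only atom of $\nu_f$ in $B(y,\delta)$, then for $0<s<t$,
\[
 \delta^{t-s}|\nu_f(\{y\})|\lesssim\|f\|_{\mB^s}\lesssim\|f\|_{\mH^s}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P$ be a spherical polynomial of degree at most $\lambda$ with $\|P\|=1$. Put $\varphi_i(x)=\chi_{C_i,1/(8\lambda)}(x)P(x/|x|)$, so that $\mu_i(P)=\mu_i(\varphi_i)$. Let $U_i$ be the open $1/(2\lambda)$-neighborhood of $C_i$ in $\SS^d$. The Sobolev embedding on caps of radius $1/(2\lambda)$ gives
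\[
 |\varphi_i|_{1/\lambda}^2\lesssim\lambda^d\sum_{j\leq M+d}\lambda^{-2j}\int_{U_i}|\nabla^jP|^2.
\]
The $U_i$ are disjoint and $\|\nabla^jP\|\lesssim\lambda^j$, so $\sum_i|\varphi_i|_{1/\lambda}^2\lesssim\lambda^d$. Now apply the Cauchy--Schwarz inequality and take the supremum over $P$.

(b) By bounded overlap, $\|\sum c_i\varphi_i\|_{\mH^j}^2\lesssim\sum c_i^2\rho_i^{d-2j}$ for $j=0$ and $j=M$. Interpolation gives the same bound for $j=r$, where $d-2r=-2t$. The claim follows by duality, since $\|\nu_f\|_{\mH^{-r}}\lesssim\|f\|$ by \eqref{eq:iso}.

(c) The function $\varphi=\chi((\cdot-y)/\delta)$ satisfies $\|\Delta_q\varphi\|\lesssim\delta^{d/2}\min\{1,(2^q\delta)^{-M}\}$. By \eqref{eq:iso},
\[
 |\nu_f(\{y\})|=|\nu_f(\varphi)|\lesssim\|f\|_{\mB^s}\sum_q2^{q(r-s)}\|\Delta_q\varphi\|\lesssim\delta^{s-t}\|f\|_{\mB^s}.\qedhere
\]
\end{proof}

\subsection{Small networks with a prescribed atom}

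Put
\[
 K(g,h)=\sum_{q\geq0}\min\{1,2^qh\}^r\|\Delta_qg\|.
\]

\begin{lemma}\label{lem:small}
Let $\Theta$ have fill distance at most $h$, and let $g\in L^k(\Theta)$ and $y\in\SS^d$. There is $u\in L^k(\Theta)$ with $\nu_u=\nu_g$ on $B(y,h)$ and $\|u\|\lesssim K(g,h)$.

Consequently, if $|\nu_g(\{y\})|\gtrsim1$ and $\nu_g$ has no other atom in $B(y,\delta)$, where $\delta\leq\min\{h,1\}$, then
\begin{equation}\label{eq:lower}
 \Bern_\gamma(\Theta)\gtrsim\frac{\delta^{t-\gamma}}{K(g,h)},\qquad0<\gamma<t.
\end{equation}
\end{lemma}

\begin{proof}
If $h\gtrsim1$, take $u=g$. For small $h$, let $\Theta'$ be $\Theta$ with the points of $B(y,h)\cup B(-y,h)$ removed. Its fill distance is $\lesssim h$. Theorem~\ref{thm:direct}, applied to $\mathcal P_{1/h}g$, gives $w\in L^k(\Theta')$ with
\[
 \|g-w\|\lesssim\|g-\mathcal P_{1/h}g\|+h^r\|\mathcal P_{1/h}g\|_{\mH^r}\lesssim K(g,h).
\]
Take $u=g-w$. Then \eqref{eq:lower} follows from Lemma~\ref{lem:local}(c).
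\end{proof}

If $\mu$ has at most $m$ atoms, Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:K0}
 K(T\mu,h)\lesssim\sum_{\lambda=2^q}\min\{1,\lambda h\}^r\lambda^{-t}[\mu]_{1/\lambda}.
\end{equation}
Let $\ell\in\NN_0$ and $\delta\leq h\leq1$. Since $r>t$ and $\ell\ne t$, summing geometric series shows that
\begin{equation}\label{eq:K}
 [\mu]_{1/\lambda}\lesssim\min\{1,\lambda\delta\}^\ell\ \ (\lambda\geq1)\quad\Longrightarrow\quad K(T\mu,h)\lesssim h^t(\delta/h)^{\min\{\ell,t\}}.
\end{equation}
Suppose in addition that $T\mu\in L^k(\Theta)$, that the support of $\mu$ has diameter less than $1$, and that $\mu$ has an atom of mass $\pm1$ at distance $\gtrsim\delta$ from its other atoms. Then \eqref{eq:lower} becomes
\begin{equation}\label{eq:multipole}
 \Bern_\gamma(\Theta)\gtrsim h^{-\gamma}(h/\delta)^{\gamma-(t-\ell)_+}.
\end{equation}

\subsection{From Bernstein constants to inverse theorems}

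For a nondecreasing sequence $w_n\geq1$, let $\mA(w)$ be the Banach space with norm $\|f\|+\sup_nw_nE_n(f)$. Thus $\mA^s=\mA((n^{s/d}))$. By nestedness,
\begin{equation}\label{eq:Anorm}
 \|u\|_{\mA(w)}\leq2w_n\|u\|,\qquad u\in L^k(\Theta_n).
\end{equation}
Part (a) of the next lemma is the classical telescoping argument, as used in \cite[Section 4.3]{LMSX}.

\begin{lemma}\label{lem:abstract}
\begin{enumerate}
\item[(a)] Suppose $\Bern_\gamma(\Theta_n)\lesssim n^{b/d}$. If $b<s$, then $\mA^s\subset\mH^\gamma$. If $b=\gamma>s>0$, then $\mA^s\subset\mB^s$.
\item[(b)] Let $X$ be a Sobolev space or a space $\mB^s$. If $\|u\|_X/\|u\|_{\mA(w)}$ is unbounded over networks $u\in\bigcup_nL^k(\Theta_n)$, then $\mA(w)\setminus X$ is residual in $\mA(w)$. In particular, this holds for $X=\mH^\gamma$ if $\Bern_\gamma(\Theta_n)/w_n$ is unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differences of best approximants give $f=\sum_qu_q$ with $u_q\in L^k(\Theta_{2^{qd}})$ and $\|u_q\|\lesssim2^{-qs}$. Hence $\|u_q\|_{\mH^\gamma}\lesssim2^{q(b-s)}$, which is summable if $b<s$. If $b=\gamma>s$, then
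\[
 \|\Delta_Qf\|\lesssim\sum_q2^{-qs}\min\{1,2^{(q-Q)\gamma}\}\lesssim2^{-Qs}.
\]

(b) Apply the Banach--Steinhaus theorem to the operators $\mathcal P_{2^Q}:\mA(w)\to X$. The last assertion follows from \eqref{eq:Anorm}.
\end{proof}

Set
\[
 b(\gamma)=\limsup_{n\to\infty}\frac{\log\Bern_\gamma(\Theta_n)}{\log n^{1/d}}.
\]
By Lemma~\ref{lem:abstract},
\begin{equation}\label{eq:bS}
 b(\gamma)<s\ \Longrightarrow\ S(s)\geq\gamma,\qquad b(\gamma)>s\ \Longrightarrow\ S(s)\leq\gamma.
\end{equation}

\section{Proofs of the main theorem}

\subsection{Proof of item \ref{item1}}

\paragraph{The Bernstein inequality.}
Let $0<\delta\leq h\leq1$. Suppose $Z=\Theta\cup(-\Theta)$ is $\delta$-separated and has at most $m$ points in every ball of radius $h$. We claim that, for $f\in L^k(\Theta)$ and $\lambda=2^q\geq1/h$,
\begin{equation}\label{eq:block}
 \|\Delta_qf\|\lesssim(\lambda h)^{-t}\min\{\lambda h,h/\delta\}^{m-1}\|f\|.
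\end{equation}
This is trivial if $\lambda h\lesssim1$, so assume $\lambda\geq m/h$ and $\lambda>2k$.

Join two points of $Z$ if their distance is less than $h/m$. A connected set of $m+1$ points would lie in a ball of radius $h$. Hence every component $C$ has at most $m$ points and diameter less than $h$, and different components are at least $h/m$ apart. Let $\nu_C$ be the restriction of $\nu_f$ to $C$.

For each $C$, take a function nearly extremal for $[\nu_C]_h$ and multiply it by $\chi_{C,h/(2m)}$. Lemma~\ref{lem:local}(b) gives
\begin{equation}\label{eq:coarse}
 \sum_C[\nu_C]_h^2\lesssim h^{-2t}\|f\|^2.
\end{equation}

Put $\lambda'=\min\{\lambda,1/\delta\}$, and let $|\varphi|_{1/\lambda}\leq1$. If $\lambda>1/\delta$, replace $\varphi$ by $\sum_{y\in C}\varphi(y)\chi((\cdot-y)/\delta)$, which has the same values on $C$. In either case we now have $|\varphi|_{1/\lambda'}\lesssim1$.

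Write $C=\{x_0,\dots,x_\ell\}$, with $\ell\leq m-1$. The Kergin polynomial \cite{Kergin,Micchelli} is
\[
 I\varphi(x)=\sum_{j=0}^{\ell}\int_{\Sigma_j}D^j\varphi(\tau_0x_0+\dots+\tau_jx_j)[x-x_0,\dots,x-x_{j-1}]\,d\tau,
\]
where $\Sigma_j$ is the standard simplex, of volume $1/j!$. It agrees with $\varphi$ on $C$. On $B(x_0,2h)$ its derivatives of order $i$ are $\lesssim h^{-i}(\lambda'h)^{m-1}$. Therefore $|\chi_{C,h}I\varphi|_h\lesssim(\lambda'h)^{m-1}$, and
\[
 [\nu_C]_{1/\lambda}\lesssim(\lambda'h)^{m-1}[\nu_C]_h.
\]
Together with \eqref{eq:iso}, Lemma~\ref{lem:local}(a) and \eqref{eq:coarse}, this proves \eqref{eq:block}.

Frequencies below $1/h$ contribute $\lesssim h^{-\gamma}\|f\|$ to $\|f\|_{\mH^\gamma}$. If $m\leq k+1$, then $s_m=t-m+1$, and summing \eqref{eq:block} gives
\[
 \Bern_\gamma(\Theta)\lesssim h^{-\gamma}(h/\delta)^{(\gamma-s_m)_+},\qquad\gamma<t,\quad\gamma\neq s_m.
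\]
The case $m=1$, with both $h$ and $\delta$ replaced by $\delta/2$, gives
\begin{equation}\label{eq:sep}
 \Bern_\gamma(\Theta)\lesssim\delta^{-\gamma}.
\end{equation}
This is the required bound when $m\geq k+2$, since then $s_m=0$. Taking $h\simeq n^{-1/d}$ and $\delta=\min\{h,\delta_n\}\simeq\delta_n$ proves \eqref{eq:bern}.

If $s<s_m$, choose $\gamma\in(s,s_m)$. Lemma~\ref{lem:abstract}(a) then gives \eqref{eq:inverse}.

\paragraph{Sharpness.}
We build the sequence point by point, starting from one antipodal pair. At each stage let $\rho$ be the fill distance of the current set $Z=\Theta\cup(-\Theta)$, and let $z$ be a point at distance $\rho$ from $Z$.

An ordinary step inserts $z$ and $-z$. We begin with so many ordinary steps that the powers $(z\cdot\circ)^k$ span the homogeneous polynomials of degree $k$. By \eqref{eq:identity}, these polynomials then belong to all later network spaces.

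A special step takes points $z=z^{(0)},\dots,z^{(m-1)}$, equally spaced on a great circle with consecutive distance $\varepsilon\leq\rho/(4m)$, and inserts the points $(-1)^iz^{(i)}$. We then take ordinary steps until $\rho\leq\varepsilon$, and finish the cluster by inserting its $m$ missing antipodes. Only after that is the next special step taken. We take infinitely many special steps.

The chosen points $z$ are $\rho$-separated, each contributes at most $2m$ parameters, and $Z$ is $\rho$-dense. Hence $\rho\simeq n^{-1/d}$. Two distinct points of $Z$ are at least $\rho/2$ apart unless both lie in the unfinished cluster or both lie in its antipodal image. Thus the sequence is $m$-clustered.

The set $\Theta$ misses at most $m+1$ points of $Z$, so its fill distance is $\lesssim\rho$. For $m=2$, the unfinished cluster contributes only the distant points $z^{(0)}$ and $-z^{(1)}$ to $\Theta$. In that case the sequence is quasi-uniform.

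Suppose a special step ends at index $n$, and let
\[
 \mu=\sum_{i=0}^{m-1}(-1)^i\binom{m-1}{i}\e_{z^{(i)}}.
\]
By \eqref{eq:identity}, $T\mu\in L^k(\Theta_n)$. Since $\mu$ is a difference of order $m-1$ along a great circle, $[\mu]_{1/\lambda}\lesssim\min\{1,\lambda\varepsilon\}^{m-1}$. Thus \eqref{eq:multipole} gives
\[
 \Bern_\gamma(\Theta_n)\gtrsim n^{\gamma/d}(n^{1/d}\varepsilon)^{-(\gamma-s_m)}.
\]
Choose $\varepsilon=e^{-n^2}$. Then $e^{-n}\Bern_\gamma(\Theta_n)$ is unbounded for every $\gamma\in(s_m,t)$. Apply Lemma~\ref{lem:abstract}(b) with $w_n=e^n$, and intersect the residual sets over rational $\gamma$. This gives the required $f$.

\subsection{Proof of item \ref{item2}}

\paragraph{Sufficiency.}
A quasi-uniform sequence is $2$-clustered, and it is $1$-clustered if $\delta_n\gtrsim n^{-1/d}$. Both cases follow from item~\ref{item1}.

\paragraph{Necessity.}
Suppose $\inf_nn^{1/d}\delta_n=0$. If $\delta=\delta_n$ is smaller than the separation distance of $\Theta_n$, then $\delta=|\theta-\theta'|$ with $\theta,-\theta'\in\Theta_n$. By \eqref{eq:identity},
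\[
 g:=\sigma_k(\theta\cdot\circ)+(-1)^k\sigma_k(-\theta'\cdot\circ)=T(\e_\theta-\e_{\theta'})+(\theta'\cdot\circ)^k.
\]
The measure $\nu_g$ has mass $\frac12$ at $\theta$ and no other atom in $B(\theta,\delta)$. By \eqref{eq:K} with $\ell=1$,
\begin{equation}\label{eq:pair}
 K(g,h)\lesssim h^t(\delta/h)^{\min\{1,t\}}+h^r,\qquad\delta\leq h\leq1.
\end{equation}

Fix $I\in\NN$. Choose $n$ as above with $2^I\delta\leq n^{-1/d}$, and so large that $(2^I\delta)^{d/2}\leq2^{-I}$. For $0\leq i\leq I$ put $h_i=2^i\delta$ and $n_i=\lceil h_i^{-d}\rceil\geq n$.

By nestedness $g\in L^k(\Theta_{n_i})$, and $\Theta_{n_i}$ has fill distance $\lesssim h_i$. For $h\simeq h_i$, the first term in \eqref{eq:pair} dominates. Since $t-\min\{1,t\}=s_2$, Lemma~\ref{lem:small} gives $u_i\in L^k(\Theta_{n_i})$ with
\[
 \nu_{u_i}=\nu_g\ \text{ on }B(\theta,\delta),\qquad\|u_i\|\lesssim\delta^{t-s_2}h_i^{s_2}.
\]

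\paragraph{Case 1: $s_2<s<t$.}
By \eqref{eq:Anorm} and Lemma~\ref{lem:local}(c),
\[
 \|u_I\|_{\mA^s}\lesssim\delta^{t-s}2^{-I(s-s_2)},\qquad\|u_I\|_{\mB^s}\gtrsim\delta^{t-s}.
\]

\paragraph{Case 2: $s=k-\frac12>0$.}
Here we add the contributions of many scales, as is done at other endpoints in \cite[Section 4.3]{LMSX} and \cite[Theorem 1.10]{GSU}. Let $u=\sum_{i=0}^Iu_i$. Then $\|u\|\lesssim\delta$, and for every $j$,
\[
 E_j(u)\leq\sum_{i:\,n_i>j}\|u_i\|\lesssim\delta j^{-s/d}.
\]
Thus $\|u\|_{\mA^s}\lesssim\delta$. The measure $\nu_u$ has mass $(I+1)/2$ at $\theta$ and no other atom in $B(\theta,\delta)$. Hence $\|u\|_{\mB^s}\gtrsim I\delta$.

In both cases the ratio of the two norms tends to infinity with $I$. By Lemma~\ref{lem:abstract}(b), $\mA^s\not\subset\mB^s$.

\subsection{Proof of item \ref{item3}}

By \eqref{eq:bern} with $m=2$, we have $b(\gamma)\leq\gamma$ for $\gamma<s_2$, and
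\begin{equation}\label{eq:bbeta}
 b(\gamma)\leq s_2+\beta(\gamma-s_2),\qquad s_2<\gamma<t.
\end{equation}
The lower bound for $S(s)$ follows from \eqref{eq:bS}. For the statement on equality, it suffices to reverse \eqref{eq:bbeta}. Let $h\simeq n^{-1/d}$ be the fill distance of $\Theta_n$.

If $\beta=1$, apply \eqref{eq:multipole} to a single point mass, with $\ell=0$ and $\delta=h$.

If $\beta>1$, pass to a subsequence along which the limit superior defining $\beta$ is attained. For large $n$ in this subsequence, \eqref{eq:lower} and \eqref{eq:pair} give
\[
 \Bern_\gamma(\Theta_n)\gtrsim\frac{\delta_n^{t-\gamma}}{h^t(\delta_n/h)^{\min\{1,t\}}+h^{t+d/2}}.
\]
If $\beta\leq1+\frac d2$, then $\delta_n/h\geq h^{d/2+o(1)}$. The second term in the denominator then does not affect the exponent, and we obtain
\[
 \Bern_\gamma(\Theta_n)\geq h^{-\gamma+o(1)}(h/\delta_n)^{\gamma-s_2}.
\]
If the network space contains $(\theta'\cdot\circ)^k$, subtract this polynomial from $g$. The second term then disappears, and the same bound holds for every $\beta$. In both cases \eqref{eq:bbeta} is an equality.

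Finally, the construction in Section~4.1 with $m=2$ contains the homogeneous polynomials of degree $k$. It realizes any finite $\beta\geq1$ with $\varepsilon=\rho^\beta/8$, and $\beta=\infty$ with $\varepsilon=e^{-n^2}$.

\subsection{Proof of item \ref{item4}}

The constant $\Bern_\gamma(\Theta_n)$ is nondecreasing in $n$ and in $\gamma$. It therefore suffices to treat dyadic $n$ and rational $\gamma$. By the Borel--Cantelli lemma, we may discard events of probability $O(n^{-c})$ with $c>0$. Put $h=n^{-1/d}$, and let $\epsilon>0$ be small.

\paragraph{Upper bound for $k=1$.}
Now $t=\frac32$. Define
\[
 \omega=\max\Big\{\frac{2\gamma}{5d-1},\ \frac{\gamma-\frac12}{d}\Big\},\qquad\delta_*=h\,n^{-\frac2{5d-1}}.
\]
The asserted limit equals $\gamma+d\omega$. We must show that
\begin{equation}\label{eq:goal}
 \Bern_\gamma(\Theta_n)\lesssim h^{-\gamma}n^{\omega+\epsilon}.
\end{equation}
For $\gamma\leq\frac34$ the first term defines $\omega$, and H\"older's inequality gives $\Bern_\gamma\leq\Bern_{3/4}^{4\gamma/3}$. We may therefore assume $\frac12<\gamma<\frac32$.

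For $y\in Z_n$, let $y_1,y_2,y_3$ be its three nearest neighbors in $Z_n$, at distances $\rho_1\leq\rho_2\leq\rho_3$. For $n\geq4$ these distances are at most $\sqrt2$. Let $\vartheta$ be the angle between the projections of $y_1-y$ and $y_2-y$ onto the tangent space at $y$. All these quantities depend on $y$. Fix $f\in L^1(\Theta_n)$ and write $a_y=\nu_f(\{y\})$.

\smallskip\noindent\emph{Step 1: the size of the atoms.}
We claim that
\begin{equation}\label{eq:atoms}
 \sum_{y\in Z_n}a_y^2\,\rho_1^2\max\{\rho_2,\ \rho_3\sin^2\vartheta\}\lesssim\|f\|^2.
\end{equation}
No point lies in four of the balls $B(y,\rho_3/2)$. Otherwise, the center with the largest $\rho_3$ would have three neighbors at distance less than its $\rho_3$.

For $i=2,3$, consider
\[
 \varphi_{y,i}(x)=\chi\big(2(x-y)/\rho_i\big)\,\frac{(x-y_1)\cdot v_i}{\rho_i}.
\]
Here $v_2=(y-y_1)/\rho_1$. The unit vector $v_3$ is orthogonal to $y_2-y_1$, and is chosen so that $(y-y_1)\cdot v_3$ is the distance from $y$ to the line through $y_1$ and $y_2$. Each $\varphi_{y,i}$ vanishes on $Z_n\setminus\{y\}$ and satisfies $|\varphi_{y,i}|_{\rho_i}\lesssim1$.

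Clearly $\varphi_{y,2}(y)=\rho_1/\rho_2$. Tangential projection shortens a chord of length at most $\sqrt2$ by a factor of at most $\sqrt2$. Hence
\[
 \rho_3\,\varphi_{y,3}(y)=\frac{|(y_1-y)\wedge(y_2-y)|}{|y_1-y_2|}\geq\frac{\rho_1\sin\vartheta}4.
\]
Lemma~\ref{lem:local}(b), applied to the two families, proves \eqref{eq:atoms}.

\smallskip\noindent\emph{Step 2: reduction to nearest neighbors.}
The probability that some point of $Z_n$ has three others within distance $3\delta_*$ is
\[
 \lesssim n(n\delta_*^d)^3=n^{-\frac{d+1}{5d-1}}.
\]
We discard this event. Join two points of $Z_n$ if their distance is less than $\delta_*$. Every component $C$ then has at most three points, and different components are at least $\delta_*$ apart. Lemma~\ref{lem:local}(b), applied to the functions $\chi_{C,\delta_*/2}$, gives
\begin{equation}\label{eq:mass}
 \delta_*^3\sum_C|\nu_f(C)|^2\lesssim\|f\|^2.
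\end{equation}

Choose $x_C\in C$, taking it from a closest pair of $C$ if $\#C\geq2$. Since $\#C\leq3$, every other $y\in C$ satisfies $|y-x_C|\leq2\rho_1(y)$. The restriction of $\nu_f$ to $C$ is
\[
 \nu_C=\nu_f(C)\,\e_{x_C}+\sum_{y\in C\setminus\{x_C\}}a_y(\e_y-\e_{x_C}).
\]
Therefore
\[
 [\nu_C]_{1/\lambda}\lesssim|\nu_f(C)|+\sum_{y\in C}|a_y|\min\{1,\lambda\rho_1(y)\}.
\]
Use \eqref{eq:iso} and Lemma~\ref{lem:local}(a) at dyadic frequencies $\lambda\geq1/\delta_*$, and the trivial bound at lower frequencies. Since $0<\frac32-\gamma<1$,
\begin{align*}
 \|f\|_{\mH^\gamma}^2&\lesssim\delta_*^{-2\gamma}\|f\|^2+\sum_{\lambda=2^q\geq1/\delta_*}\lambda^{2\gamma-3}\sum_C[\nu_C]_{1/\lambda}^2\\
 &\lesssim\delta_*^{-2\gamma}\|f\|^2+\delta_*^{3-2\gamma}\sum_C|\nu_f(C)|^2+\sum_ya_y^2\rho_1(y)^{3-2\gamma}.
\end{align*}
Put $R_i=\min\{1,\rho_i/h\}$. By \eqref{eq:atoms}, \eqref{eq:mass} and $\gamma>\frac12$,
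\begin{equation}\label{eq:det}
 \Bern_\gamma(\Theta_n)\lesssim\delta_*^{-\gamma}+h^{-\gamma}\max_{y\in Z_n}X_y,\qquad
 X_y=\frac{R_1^{\frac12-\gamma}}{\max\{R_2^{1/2},\ R_3^{1/2}\sin\vartheta\}}.
\end{equation}

\smallskip\noindent\emph{Step 3: the moments of $X_y$.}
By symmetry, take $y=\theta_1$. For $j\geq2$, the nearer of $\pm\theta_j$ is uniform on the hemisphere centered at $y$. These points are independent, and their tangential directions are uniform and independent of their distances from $y$.

For integers $A_1\geq A_2\geq A_3\geq0$ and $B\geq0$, consider the event
\[
 R_i\in(2^{-A_i-1},2^{-A_i}]\quad(i=1,2,3),\qquad\sin\vartheta\in(2^{-B-1},2^{-B}].
\]
Take a union bound over the indices of those neighbors with $A_i>0$, and use $\PP(\sin\vartheta\leq x)\lesssim x^{d-1}$. The event has probability $\lesssim2^{-\Lambda}$, where
\[
 \Lambda=d(A_1+A_2+A_3)+(d-1)B.
\]

Put $A=\min\{A_2,A_3+2B\}\leq A_1$. On the event,
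\[
 \log_2X_y\leq(\gamma-\tfrac12)A_1+\tfrac12A+O(1)=(\gamma-\tfrac12)(A_1-A)+\gamma A+O(1).
\]
Since $A_2\geq A$ and $dA_3+(d-1)B\geq\frac{d-1}2(A_3+2B)\geq\frac{d-1}2A$,
\[
 \Lambda\geq d(A_1-A)+\frac{5d-1}2A.
\]
By the definition of $\omega$, these two inequalities give $\log_2X_y\leq\omega\Lambda+O(1)$. Hence, for $0<p<1/\omega$,
\[
 \mathbb EX_y^p\lesssim\sum_{A_1,A_2,A_3,B}2^{(p\omega-1)\Lambda}\lesssim1,
\]
uniformly in $n$. Choose such a $p$ with $p(\omega+\epsilon)>1$. Markov's inequality gives
\[
 \PP\Big(\max_yX_y>n^{\omega+\epsilon}\Big)\lesssim n^{1-p(\omega+\epsilon)}.
\]
Since $\delta_*^{-\gamma}\leq h^{-\gamma}n^\omega$, \eqref{eq:det} proves \eqref{eq:goal}.

\paragraph{Upper bound for $k=0$.}
We have $\PP(\delta_n<n^{-2/d-\epsilon})\lesssim n^{-d\epsilon}$. By \eqref{eq:sep}, $b(\gamma)\leq2\gamma$.

\paragraph{Lower bounds from clusters.}
A union bound over an $h$-net shows that, outside an event of probability $O(n^{-1})$, the fill distance of $\Theta_n$ is at most
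\[
 H=Ch(\log n)^{1/d}
\]
for a suitable constant $C$.

Fix $D\in\NN$ and put $\delta=h^{1+1/D}n^\epsilon\leq h$. Let $W$ count the ordered $(D+1)$-tuples of parameters whose mutual distances all lie in $[\delta,4D\delta]$. Then
\[
 \mathbb EW\simeq n^{D+1}\delta^{dD}=n^{\epsilon dD}.
\]
By rotation invariance, tuples sharing at most one index give independent events. Pairs of tuples sharing $j\geq2$ indices contribute $\lesssim(n\delta^d)^{D+1-j}\,\mathbb EW$ to the variance. Thus $\operatorname{Var}W\lesssim\mathbb EW$, and $W>0$ outside an event of probability $O(n^{-\epsilon dD})$.

Take $D=1$, and let $\mu$ be the difference of the two point masses. Formula \eqref{eq:multipole}, with $\ell=1$ and fill distance $H$, gives
\[
 \liminf_n\frac{\log\Bern_\gamma(\Theta_n)}{\log n^{1/d}}\geq2\gamma-(t-1)_+
\]
after letting $\epsilon\to0$. This is $2\gamma$ for $k=0$, and $2\gamma-\frac12$ for $k=1$.

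For general $k$, let $D$ be the dimension of the space of polynomials of degree at most $k$ on $\RR^{d+1}$. Some nonzero measure $\mu$ on the $D+1$ points annihilates this space. Normalize its largest atom to have mass $1$. Taylor's formula gives $[\mu]_{1/\lambda}\lesssim\min\{1,\lambda\delta\}^{k+1}$, so \eqref{eq:multipole} yields $\Bern_\gamma(\Theta_n)\gtrsim\delta^{-\gamma}$. Therefore $b(\gamma)\geq(1+1/D)\gamma$. By \eqref{eq:bS} and $S(s)\leq t$,
\[
 S(s)\leq\frac{D}{D+1}s<s.
\]

\paragraph{Lower bound from almost collinear triples.}
Let $k=1$, and put
\[
 \delta=\delta_*n^\epsilon,\qquad\xi=\delta(\delta/h)^{1/2}.
\]
Then $\delta^2\ll\xi\ll\delta\ll h$. Call an ordered triple of parameters $(x_1,x_2,x_3)$ good if $\delta\leq|x_1-x_3|\leq2\delta$ and $x_2$ lies within distance $\xi$ of the middle third of the segment $[x_1,x_3]$.

The segment is within $O(\delta^2)$ of the sphere. Given $x_1$ and $x_3$, the admissible points $x_2$ therefore have measure $\simeq\delta\xi^{d-1}$. The number $W$ of good triples satisfies
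\[
 \mathbb EW\simeq n^3\delta^{d+1}\xi^{d-1}=n(\delta/h)^{\frac{5d-1}2}=n^{\epsilon\frac{5d-1}2}.
\]
Triples sharing at most one index are again independent. Given two points of a good triple, the third lies in a set of measure $\lesssim\delta^d\leq1/n$. Hence $\operatorname{Var}W\lesssim\mathbb EW$, and a good triple exists outside an event of probability $O(n^{-\epsilon})$.

For a good triple, choose $\tau\in[\frac13,\frac23]$ such that $x^*=(1-\tau)x_1+\tau x_3$ is within $\xi$ of $x_2$. Put
\[
 \mu=\e_{x_2}-(1-\tau)\e_{x_1}-\tau\e_{x_3}.
\]
Adding and subtracting the value of the test function at $x^*$ gives
\[
 [\mu]_{1/\lambda}\lesssim\min\{1,\lambda\xi\}+\min\{1,\lambda\delta\}^2.
\]
Insert this in \eqref{eq:K0} and sum each term as in \eqref{eq:K}. We obtain
\[
 K(T\mu,H)\lesssim\xi H^{1/2}+\delta^{3/2}\lesssim\delta^{3/2}(\log n)^{\frac1{2d}}.
\]
For large $n$, the point $x_2$ is at least $\delta/4$ from $x_1$ and $x_3$. By \eqref{eq:lower},
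\[
 \Bern_\gamma(\Theta_n)\gtrsim\delta^{-\gamma}(\log n)^{-\frac1{2d}}.
\]
Letting $\epsilon\to0$ gives the lower bound $\frac{7d-1}{5d-1}\gamma$ for the exponent.

The upper and lower bounds now agree for $k=0$ and $k=1$. The formulas for $S(s)$ follow from \eqref{eq:bS} and $S(s)\leq k+\frac12$. This proves item~\ref{item4}. \qed

\end{document}
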